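# Robust-RRT Needs Its Tie-Breaking Radius: Incompleteness at Radius Zero and Sharp Decay Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust-RRT plans for uncertain systems by growing a tree of reachable sets, and it selects the node to extend by comparing nominal states. Its proof of probabilistic completeness (PC) uses a random choice among the nodes within a radius $\zeta>0$ of the sample, whereas its published experiments set $\zeta=0$. We show that the algorithm with $\zeta=0$ is not PC, even with exact reachable sets. For a fixed three-dimensional system with power-law thrusters, it fails with positive probability on a large family of convex rooms, starts and goals. For suitable feasible goals the failure probability tends to one. We then determine how fast a nonincreasing radius $\zeta_k$ may shrink with the iteration $k$, for bounded Lipschitz systems in dimension $n\ge2$ that have a solution with positive clearance. PC holds for all such problems and all ways of resolving exact ties if and only if $\sum_k\zeta_k^{n}/k=\infty$. On the subclass satisfying a no-stalling condition, which includes control-affine systems with input rank at least two, the criterion is $\sum_k\zeta_k^{n-1}/k=\infty$.

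## 1 Introduction

A robust motion plan must avoid obstacles and reach the goal for every admissible parameter and disturbance. The Robust-RRT algorithm of Wu, Lew, Solovey, Schmerling and Pavone [11] searches for such a plan in a tree of reachable sets. To keep node selection cheap, it represents each set by one nominal state. It extends the node nearest to a random sample, unless some nodes lie within a radius $\zeta$ of the sample, in which case it picks one of those uniformly.

The algorithm is probabilistically complete (PC) for every fixed $\zeta>0$ [11, Theorem 1]. The experiments in [11] use $\zeta=0$, because the random choice was rarely triggered. This raises two questions about how far the guarantee can be improved:

- *Necessity:* Is nearest-neighbor selection alone PC, as it is for deterministic systems?
- *Size:* If not, how small can the radius be made?

**Contributions.** We answer both questions for Robust-RRT with exact reachable sets.

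1. **Incompleteness.** With $\zeta=0$, the algorithm is not PC (Theorem 1). The example is a robot with two power-law thrusters of uncertain gain and a disturbed altitude. The room may be any convex set in a fixed square whose wall meets a thrust axis through the start obliquely. The goal may be any set below a fixed altitude.
2. **Sharp thresholds.** For nonincreasing radii $\zeta_k$ in dimension $n\ge2$, we give necessary and sufficient conditions for PC (Theorem 2). The argument of [11] works when $\sum\zeta_k^n/k=\infty$. This is optimal if exact ties may be resolved arbitrarily. For systems that do not stall, the exponent improves to $n-1$, which is optimal however ties are resolved.
3. **The cost of a small radius.** On one fixed feasible problem in each dimension $n\ge2$, a constant radius $\zeta\in(0,1]$ requires at least $\exp(\zeta^{1-n}-1)$ iterations to succeed with probability $1/2$ (Corollary 1).

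The main counterexamples share a mechanism. A corner of the nominal free space attracts a constant fraction of all samples, and extensions from that corner concentrate near the start. The new nodes have nearly the root's nominal state but larger reachable sets. They surround the root so quickly that it is selected only finitely often.

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 define the problem and the algorithm. Section 5 proves incompleteness and Section 6 proves the thresholds. Section 7 draws practical consequences. The geometric calculations are in the appendices.

## 2 Related Work

**Completeness of RRT.** Kinodynamic RRT was introduced in [5]. Kleinbort et al. [3] proved that, with random controls and durations, it is PC for deterministic Lipschitz systems. Their argument uses the fact that any node close to a useful node is itself useful. Closeness of nominal states does not have this property. Kunz and Stilman [4] showed that RRT with a fixed time step and best-input extension is not PC. In our examples controls and durations are uniform, and the failure comes from node selection.

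**Extending every node.** Uniform node selection extends every node infinitely often because the harmonic series diverges [6,8]. The radius in [11] gives the same effect while avoiding the distances between sets used in earlier robust planners [9,10]. Our sufficiency proof follows [11]. Its new ingredient is a bound on the number of competing nodes, which saves one power of the radius.

**Suboptimality of tree planners.** Karaman and Frazzoli [2] proved that geometric RRT is almost surely suboptimal by studying the branches at its root, and we also argue at the root. Node degrees and Voronoi volumes are related to suboptimality in [1]. Moncton and Frew [7] show that pruning can permanently exclude useful nodes from sparse planners. These works concern deterministic systems and do not address selection by nominal state. We know of no earlier counterexample for Robust-RRT with $\zeta=0$, nor of a threshold for its radius.

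## 3 Problem Formulation

As in [11], the system is
$$\dot x={}^\theta f(x,u,w),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U,\quad\theta\in\Theta,\quad w\in\mathcal W.$$
The parameter $\theta$ is constant and the disturbance $w$ varies in time. The sets $\mathcal U,\Theta,\mathcal W$ and the initial set $X_0$ are compact. We take $\mathcal X$ to be a box and $\mathcal U$ to be the closure of its interior. Leaving $\mathcal X$ counts as a collision.

A *plan* is a finite sequence of *pairs* $(u_i,\tau_i)$, each holding the input $u_i$ for time $\tau_i$. Its reachable set at time $t$ consists of the states attained over all initial states, parameters and disturbances. A plan is a *solution* if all its reachable sets avoid the obstacles $\mathcal C$ and the final one lies in the goal $\mathcal X_G$.

We use the two assumptions of [11], stating the second in terms of clearance.

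**Assumption 1 (Bounded Lipschitz dynamics).** The field ${}^\theta f$ is continuous, bounded and $L$-Lipschitz in $(x,u)$, uniformly in $\theta$ and $w$.

**Assumption 2 ($\delta$-robust solution).** For some $\delta>0$, there is a solution $u^*$ whose reachable sets stay at distance at least $\delta$ from $\mathcal C$, and whose final set has its $\delta$-neighborhood in $\mathcal X_G$.

## 4 Robust-RRT with a Radius Schedule

Fix nominal values $\hat\theta\in\Theta$, $\hat w\in\mathcal W$ and $\hat x_0\in X_0$, and write $\hat f(x,u)={}^{\hat\theta}f(x,u,\hat w)$. Each node stores the exact reachable set and the nominal state of the plan leading to it. A *schedule* is a deterministic nonincreasing sequence $\zeta_k\in[0,1]$. Iteration $k=1,2,\dots$ proceeds as follows.

1. Sample $y$ uniformly from $\mathcal X$.
2. If some nominal states lie within $\zeta_k$ of $y$, select one of these nodes uniformly (the *ball branch*). Otherwise select a node with nearest nominal state (the *nearest branch*).
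3. Sample $(u,\tau)$ uniformly from $\mathcal U\times[0,\tau_{\max}]$ and extend the selected node. Keep the new node if the reachable sets along the edge avoid $\mathcal C$.

A constant schedule gives the algorithm of [11]. That paper does not specify how the nearest branch chooses among equidistant nodes, and we call such a choice a *tie rule*.

The algorithm *succeeds* when a node's reachable set lies in $\mathcal X_G$. It is PC on a problem if it succeeds almost surely. For the analysis we let it continue after success, so that the tree does not depend on the goal.

**Conventions for the counterexamples.** We take $\mathcal X=[-4,4]^n$, $\mathcal U=[-1,1]^2$, a single initial state, and $\tau_{\max}=8$. Any other $\tau_{\max}$ is covered by multiplying the dynamics by $8/\tau_{\max}$. Fields are extended outside $\mathcal X$ so that Assumption 1 holds. We write $x=(p,x')$, with *position* $p\in\mathbb R^2$ and initial position $o$.

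Positive constants $c,C$ may change from line to line. They may depend on the system, the obstacles and the start. Unless stated otherwise, they do not depend on the iteration, the goal or the schedule.

## 5 Robust-RRT with $\zeta=0$ is Not Probabilistically Complete

We first isolate the geometry that stops the root from being selected. Suppose that all nominal states in the tree share the same $x'$ and have positions in a set $Q\subset[-2,1]\times[-1,1]$. Distances to nodes will refer to these positions.

**Definition 1 (Focusing corner).** A point $a\in[-1,1]^2\setminus\{o\}$ is a *focusing corner of order* $\kappa\in[1,2)$ if the following hold for some $c_0,R_0\in(0,1]$.

- **(C1)** There is a unit vector $e$ with $\langle e,a-q\rangle\ge c_0\|q-a\|$ for all $q\in Q$.
- **(C2)** For each $M\ge1$ there are $c,d_0>0$ such that, for $0<d\le d_0$, extending any node within $Md$ of $a$ creates a node within $d/2$ of $a$ with probability at least $cd$.
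- **(C3)** Let $B$ be an open disc of radius $R\le R_0$ whose closure contains $o$. Extending any node within $c_0R$ of $a$ creates a node in $B$ with probability at least $c_0R^\kappa$.
- **(C4)** For each neighborhood of $a$, with positive probability an extension of the root has $\tau>7$ and creates a node in that neighborhood.

A bounded density of new nodes would give $R^2$ in (C3). The condition $\kappa<2$ says that new nodes concentrate at the start.

**Lemma 1 (A focusing corner starves the root).** *Suppose there is a focusing corner of order $\kappa$. There is $C\ge1$ such that the following hold for every schedule, tie rule and $K$, with*
$$\Lambda_K=C\Big(1+\sum_{k\le K}\frac{\zeta_k^{\,n-\kappa}}{k}\Big).$$
*The expected number of root selections in the first $K$ iterations is at most $\Lambda_K$. Moreover, let $H$ be a set of pairs of probability $h$ that contains all pairs with $\tau>7$. With probability at least $h^{\Lambda_K}$, every pair drawn at the root in the first $K$ iterations lies in $H$.*

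*Proof.* Let $N_K$ count the root selections. Let $\mathbb P_H$ be the law of the process in which pairs drawn at the root are conditioned to lie in $H$. We prove that $\mathbb E_HN_K\le\Lambda_K$, with constants independent of $H$. Taking $H$ to be all pairs then gives the first claim. The probability in the second claim equals $\mathbb E_H[h^{N_K}]$, which is at least $h^{\Lambda_K}$ by Jensen's inequality.

**Step 1: A constant fraction of samples select the corner.** Let $D$ be the current distance from $a$ to the nearest node. Write the sample as $y=(\bar y,y')$ with $\bar y\in\mathbb R^2$. The event $\|\bar y-a-2e\|\le c_0/2$ has a fixed positive probability. On this event, (C1) and $\|q-a\|\le4$ give, for all $q\in Q$,
$$3c_0\|q-a\|\le\|\bar y-q\|^2-\|\bar y-a\|^2\le9\|q-a\|,$$
because the middle expression equals $2\langle\bar y-a,a-q\rangle+\|q-a\|^2$. Every node is therefore at distance at least $\|\bar y-a\|\ge3/2$ from the sample, so the nearest branch applies. It selects a node within $MD$ of $a$, where $M=3/c_0$.

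Take $d_0\le1$ as in (C2), and small enough that $Md_0<\|a-o\|$. Let $j$ be the first iteration after which $D\le d_0$. The conditioned law of a pair dominates the original law restricted to $\{\tau>7\}$. By (C4), each root selection thus achieves $D\le d_0$ with probability at least $c$. Hence the expected number of root selections up to iteration $j$ is at most $1/c$, including the runs with $j=\infty$.

Now condition on the history up to a finite $j$, and renumber the later iterations $1,2,\dots$. The radius at the new iteration $k$ is some $\zeta\le\zeta_k$. Nodes within $MD$ of $a$ are different from the root, so their extensions have the original law. It remains to show that
$$\mathbb P_H(\text{the root is selected at iteration }k)\le C\Big(k^{-3/2}+k^{-2/\kappa}+\frac{\zeta_k^{\,n-\kappa}}k\Big).\tag{1}$$
Indeed, the first two terms are summable. We may assume that $k$ is large.

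**Step 2: The tree approaches the corner quickly.** Put $r=k^{-7/8}$, and let $G$ be the event that $D\le r$ after $\lfloor k/2\rfloor$ iterations. While $D>r$, each iteration halves $D$ with conditional probability at least $cr$, by Step 1 and (C2).

Split these iterations into $J=\lceil\log_2k\rceil$ blocks of length at least $\lfloor k/(2J)\rfloor$. One halving in each block would give $D\le1/k\le r$. Therefore
$$\mathbb P_H(G^c)\le J\exp\big(-cr\lfloor k/(2J)\rfloor\big)\le Ck^{-2}.$$

**Step 3: Discs at the root fill up.** Fix an open disc of radius $R\in[k^{-3/4},12]$ whose closure contains $o$. Let $Z$ be the number of non-root nodes in it just before iteration $k$. Shrinking the disc toward $o$ gives a subdisc of radius $R'=\min(R,R_0)\ge cR$, and $Mr\le c_0R'$ for large $k$.

On $G$, Step 1 and (C3) show that each iteration strictly between $\lfloor k/2\rfloor$ and $k$ adds a node to this subdisc with conditional probability at least $cR^\kappa$. There are at least $k/3$ such iterations. So $Z$ dominates a binomial variable of mean at least $ckR^\kappa$, which gives
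$$\mathbb P_H(Z=0\mid G)\le e^{-ckR^\kappa},\qquad \mathbb E_H\Big[\frac1{1+Z}\Bigm|G\Big]\le\frac{C}{kR^\kappa}.\tag{2}$$

**Step 4: Neither branch selects the root often.** The sample at iteration $k$ is independent of the tree. The nearest branch can select the root only if the open disc with center $\bar y$ and radius $\|\bar y-o\|$ contains no node. Radii below $k^{-3/4}$ occur with probability at most $Ck^{-3/2}$. By (2), given $G$, this branch selects the root with probability at most
$$Ck^{-3/2}+C\int_{\mathbb R^2}e^{-ck\|s\|^\kappa}\,ds\le C(k^{-3/2}+k^{-2/\kappa}).$$

The ball branch can select the root only if $\|y'-x'\|\le\zeta$. Fix such a $y'$. The candidates are the nodes in the closed disc with center $\bar y$ and radius $R=(\zeta^2-\|y'-x'\|^2)^{1/2}$. The root is a candidate for a set of $\bar y$ of area at most $\pi R^2$, and it is then chosen with probability at most $1/(1+Z)$.

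The integral over $\bar y$ is thus at most $\pi k^{-3/2}$ if $R<k^{-3/4}$. Otherwise it is at most $CR^{2-\kappa}/k\le C\zeta^{2-\kappa}/k$, by (2). The admissible $y'$ have volume at most $C\zeta^{n-2}$; for $n=2$ there is no $y'$ and $R=\zeta$. So this branch contributes at most $C(k^{-3/2}+\zeta^{n-\kappa}/k)$. Adding $\mathbb P_H(G^c)$ proves (1). ∎

Starving the root matters when other nodes cannot replace it. This happens when uncertainty accumulates irreversibly, so that the goal imposes a deadline.

**Lemma 2 (A narrow goal constrains the first pair).** *Let $T,\sigma\in(0,1]$, let $v(u)\le\max(u_1,0)$, and let $\chi$ be a $C^1$ function with $\chi'>0$. Designate one state coordinate as the clock. Suppose that:*

1. *the final reachable set of every plan of duration $t$ contains a state with $p_1=o_1+\sigma\sum_i\tau_iv(u_i)$, where the sum is over the plan's pairs, and a state with clock $\chi(t)$;*
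2. *holding the input $(1,0)$ for time $T$ keeps a positive distance from $\mathcal C$, and all resulting final states have $p_1\ge o_1+\sigma T$ and clock at most $\chi(T)$.*

*Then, for all small $\delta>0$, Assumption 2 holds for the goal*
$$\mathcal X_G^\delta=\{x:\ p_1\ge o_1+\sigma T-\delta,\ \ \text{clock}\le\chi(T)+\delta\}.$$
*Moreover, there is a set $H\supset\{\tau>7\}$ of pairs, of probability $h\ge1-C\delta\log(1/\delta)$, none of which begins a solution.*

*Proof.* The plan in condition 2 is $\delta$-robust. By condition 1, every solution satisfies
$$\sum_i\tau_i\le T+C\delta<7,\qquad\sum_i\tau_iv(u_i)\ge T-\delta/\sigma.$$
Subtracting gives $\sum_i\tau_i(1-v(u_i))\le C'\delta$, and all terms are nonnegative. Let $H$ consist of the pairs with $\tau>7$ or $\tau(1-v(u))>C'\delta$. No such pair begins a solution. Since $\mathbb P(1-v(u)\le s)\le s$ for all $s\ge0$,
$$1-h\le\mathbb E\min(1,C'\delta/\tau)\le C\delta\log(1/\delta).\qquad∎$$

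**The thruster robot.** Fix $\alpha,\beta\in(0,1)$ and let $\gamma(s)=\operatorname{sgn}(s)|s|^{1/\beta}$. The state is $(p_1,p_2,z)$, with
$$\dot p_i=(1+\theta_i)\gamma(u_i),\qquad\dot z=w\cos z,\qquad|\theta_1|,|\theta_2|\le\alpha,\quad|w|\le1.\tag{3}$$
The nominal values are $\hat\theta=0$ and $\hat w=0$. The choice $\beta=1/2$ gives a quadratic thrust law, and the factor $\cos z$ keeps the altitude bounded.

The robot starts at $(o,z_0)$ with $|z_0|\le1$. Its position must stay in an open convex room $\Omega\subset(-1,1)^2$ containing $o$. Let $b$ be the point where the ray from $o$ in direction $(1,0)$ leaves $\Omega$. Call the start *oblique* if $\Omega$ has a supporting line at $b$ that is not perpendicular to this ray. In a disc, for example, every start off the horizontal diameter is oblique.

**Lemma 3 (Gain uncertainty creates a focusing corner).** *For an oblique start, system (3) has a focusing corner of order $1+\beta$ at $a=o+(b-o)/(1+\alpha)$.*

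The proof is in Appendix A.

**Theorem 1 (Incompleteness).** *Consider system (3) in a room as above, with an oblique start. Let $\zeta_k=0$ for all $k$, or more generally let the schedule satisfy $\sum_k\zeta_k^{2-\beta}/k<\infty$. Under every tie rule:*

*(a) For every goal contained in $\{z\le3/2\}$, with positive probability Robust-RRT never succeeds.*

*(b) For all small $\delta>0$, some such goal has a $\delta$-robust solution, yet the probability of ever succeeding is at most $C\delta\log(1/\delta)$. Here $C$ may depend on the schedule.*

*Proof.* By Lemma 3, Lemma 1 applies with $n-\kappa=2-\beta$. Thus $\Lambda=\sup_K\Lambda_K$ is finite. Let $\chi$ solve $\dot\chi=\cos\chi$ with $\chi(0)=z_0$. Taking $w\equiv1$ shows that every plan of duration $t$ has a final state with $z=\chi(t)$.

(a) Since $\int_{-1}^{3/2}\sec z\,dz<5$, we have $\chi(t)>3/2$ for $t>7$. So no pair in $H=\{\tau>7\}$ begins a solution. Letting $K\to\infty$ in Lemma 1, the algorithm never succeeds with probability at least $8^{-\Lambda}$.

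(b) Apply Lemma 2 with clock $z$, $\sigma=1-\alpha$, $v(u)=\gamma(u_1)$ and $T=\|a-o\|/4<1/2$. Under the input $(1,0)$, every realization stays on the first quarter of the segment from $o$ to $b$ until time $T$. This gives the required distance from the walls. Also $\chi(T)+\delta\le1+T+\delta\le3/2$ for small $\delta$. By Lemma 1, the success probability is at most $1-h^\Lambda\le\Lambda(1-h)$. ∎

## 6 How Fast the Radius May Shrink

The proof in [11] allows every node of the tree to compete inside one small ball. For many systems this cannot happen, because a trajectory with a random duration rarely stops in a given small ball.

**Assumption 3 (No stalling).** For every $x$ in a neighborhood of the nominal trajectory of $u^*$,
$$I(x)=\int_{\mathcal U}\frac{du}{\|\hat f(x,u)\|}<\infty.$$

This holds wherever no input gives zero nominal velocity. It also holds for $\hat f=f_0(x)+B(x)u$ wherever $B(x)$ has rank at least two. In that case $\|\hat f(x,u)\|$ dominates a multiple of the distance from $u$ to an affine subspace of codimension at least two.

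**Lemma 4 (Extensions rarely stop in a small ball).** *Under Assumption 1, let $I(x)<\infty$. From any node, a random extension has nominal endpoint within $r$ of $x$ with probability at most $CI(x)r$.*

The proof is in Appendix C.

**Lemma 5 (Nodes keep being extended).** *Under Assumption 1, condition on the first $j$ iterations. Fix a node with nominal state $x$ and a set $E$ of pairs of positive measure. Suppose that $\sum_k\zeta_k^n/k=\infty$, or that $I(x)<\infty$ and $\sum_k\zeta_k^{n-1}/k=\infty$ with $n\ge2$. Then almost surely the node is later extended with a pair in $E$.*

*Proof.* Let $M_k$ be the number of nodes within $2\zeta_k$ of $x$ just before iteration $k$. A sample within $\zeta_k$ of $x$ triggers the ball branch with at most $M_k$ candidates, including our node. The desired extension therefore has conditional probability at least $c\zeta_k^n/M_k$, where $c$ depends on $E$. By Lévy's conditional Borel–Cantelli lemma, it suffices to show that $\sum_k\zeta_k^n/M_k=\infty$ almost surely. In the first case this follows from $M_k\le k$.

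In the second case, let $Y_k$ count the nodes in $M_k$ created after iteration $j$. By Lemma 4, each iteration contributes to $Y_k$ with conditional probability at most $C_x\zeta_k$, for a constant $C_x$. Hence $\mathbb Ee^{Y_k}\le e^{2C_xk\zeta_k}$, and
$$\mathbb P\big(Y_k>2C_xk\zeta_k+\sqrt k\big)\le e^{-\sqrt k}.$$
Since $M_k\le j+1+Y_k$, almost surely $M_k\le(2C_x+2)k\zeta_k$ for all large $k$ with $\zeta_k\ge k^{-1/2}$. The indices with $\zeta_k<k^{-1/2}$ contribute at most $\sum k^{-3/2}$ to $\sum\zeta_k^{n-1}/k$. So $\sum\zeta_k^n/M_k$ diverges. ∎

To match the exponent $n-1$, we need a focusing corner of order one.

**The Grushin system.** Let
$$\dot p_1=u_1,\qquad\dot p_2=2p_1u_2,\qquad o=(-1,0),\tag{4}$$
and require the position to stay in
$$Q=\{p:\ -2<p_1<1,\ \ |p_2|<1-\max(p_1,0)^2\}.\tag{5}$$
We add uncertainty that serves as a clock and never causes a collision.

- For $n\ge3$, append the clock $\dot z=w\cos z$, with $|w|\le1$, $\hat w=0$ and $z_0=0$. Let $\chi$ be its solution for $w\equiv1$. The other $n-3$ coordinates stay at zero.
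- For $n=2$, let $\Theta=\{0,1\}$. The nominal value $0$ gives (4), and the value $1$ gives $\dot p=(2(1-p_1),0)$. The clock is $p_1$, with $\chi(t)=1-2e^{-2t}$.

In both cases Lemma 2 applies with $T=1/2$, $\sigma=1$ and $v(u)=u_1$. Assumption 3 holds because the input matrix of (4) has rank two near the segment $[-1,-1/2]\times\{0\}$.

**Lemma 6 (The Grushin system focuses).** *For (4)–(5), the point $a=(1,0)$ is a focusing corner of order $1$.*

The proof is in Appendix B.

**Theorem 2 (Sharp thresholds).** *Fix $n\ge2$ and a schedule $(\zeta_k)$.*

*(a) Fix any tie rule. Robust-RRT is PC on all $n$-dimensional problems satisfying Assumptions 1–3 if and only if $\sum_k\zeta_k^{n-1}/k=\infty$.*

*(b) Robust-RRT is PC under every tie rule on all $n$-dimensional problems satisfying Assumptions 1–2 if and only if $\sum_k\zeta_k^{n}/k=\infty$.*

*Proof.* **Step 1: Sufficiency.** This is the funnel argument of [11], with Lemma 5 in place of their extension lemma. Subdivide $u^*$ so that its durations lie in $(0,\tau_{\max})$. Consider a plan whose pairs are each within $\epsilon$ of the corresponding pair of $u^*$. The two inputs differ by $O(\epsilon)$ in $L^1$ on their common time interval, and the total durations differ by $O(\epsilon)$.

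By Grönwall's inequality and boundedness of the dynamics, trajectories with the same initial state, parameter and disturbance stay within $O(\epsilon)$ of each other, as do their endpoints. For small $\epsilon$, every such plan is therefore a solution. In case (a), its nominal trajectory also stays in the neighborhood from Assumption 3. Applying Lemma 5 to one pair after another shows that the tree almost surely contains such a plan.

**Step 2: Necessity in (a).** Take the Grushin system with goal $\mathcal X_G^\delta$. Lemmas 1, 2 and 6, together with $1-h^{\Lambda_K}\le\Lambda_K(1-h)$, give
$$\mathbb P(\text{success within }K\text{ iterations})\le C\delta\log\frac1\delta\,\Big(1+\sum_{k\le K}\frac{\zeta_k^{n-1}}k\Big).\tag{6}$$
If the series converges, a small $\delta$ makes the right side less than $1/2$ for all $K$.

**Step 3: Necessity in (b).** Keep the room, start, clock and goal of Step 2, but replace (4) by $\dot p=(\max(u_1,0),0)$. Lemma 2 still applies, now with $v(u)=\max(u_1,0)$. Let the tie rule prefer the newest node.

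A sample with $y_1<-2$ triggers the nearest branch and selects a node at $o$. If also $u_1\le0$, the iteration creates another node with the root's nominal state. The number of these copies before iteration $k$ thus dominates a $\operatorname{Bin}(k-1,1/8)$ variable.

The nearest branch selects the root only if there is no copy. The ball branch requires a sample within $\zeta_k$ of the root, and then all copies compete with it. So the root is selected at iteration $k$ with probability at most
$$(7/8)^{k-1}+C\zeta_k^n/k.$$
Success requires a pair outside $H$ at the root. By a union bound, its probability is at most $C\delta\log(1/\delta)(1+\sum_k\zeta_k^n/k)$. If the series converges, this is less than one for small $\delta$. ∎

**Corollary 1 (The cost of a small constant radius).** *For each $n\ge2$ there is one problem satisfying Assumptions 1–3 with the following property. For every constant radius $\zeta\in(0,1]$ and every tie rule, success within $K$ iterations with probability at least $1/2$ requires $K\ge\exp(\zeta^{1-n}-1)$.*

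*Proof.* Fix $\delta$ in (6) so that $C\delta\log(1/\delta)\le1/4$. Success with probability $1/2$ then requires $\zeta^{n-1}(1+\log K)\ge1$. ∎

## 7 Insights and Practical Considerations

**The radius may vanish, but only logarithmically.** For $\zeta_k=(\log(k+2))^{-s}$ with $s>0$, PC holds on all problems satisfying Assumptions 1–3 exactly when $s\le1/(n-1)$. No polynomially decaying schedule has this guarantee. In particular, radii on the scale used by RRT* [2] are too small.

**Failure does not require a narrow passage or a tuned start.** Theorem 1(a) places no upper bound on the clearance. The room may be smooth, because the gain uncertainty itself creates the corner and aligns it with the start. The gain error $\alpha$ may be arbitrarily small, and the thrust law may be arbitrarily close to linear. The failure probability guaranteed in part (a) may, however, be very small.

**The results concern the selection rule.** They use exact reachable sets, so no approximation error is involved. We do not analyze the particle approximation in [11], and we do not claim that its three experimental problems exhibit this failure. Nor do we claim that focusing survives arbitrary perturbations of the dynamics.

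## 8 Conclusion

The positive radius in the completeness theorem for Robust-RRT cannot be removed. Among nonincreasing schedules, the exact condition is divergence of $\sum\zeta_k^n/k$ when all systems and tie rules are allowed, and of $\sum\zeta_k^{n-1}/k$ for systems that do not stall.

One case remains open. For systems that may stall, with a favorable tie rule such as uniform choice, Theorem 2 shows that divergence of the first series is sufficient and divergence of the second is necessary. It does not decide the schedules between them.

## A Proof of Lemma 3: Gain Uncertainty Creates a Focusing Corner

**The law of one step.** Put $\xi=\tau(\gamma(u_1),\gamma(u_2))$. Each $\gamma(u_i)$ has density $\frac\beta2|s|^{\beta-1}\ge\beta/2$ on $[-1,1]$. For $0<\|\xi\|\le4$, the density of $\xi$ is therefore at least
$$\frac18\int_{\|\xi\|}^{2\|\xi\|}\frac{\beta^2}{4\tau^2}\,d\tau=\frac{\beta^2}{64\|\xi\|}.\tag{7}$$
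The part of its law with $\tau>7$ also has positive density on this disc. Both facts remain true for $\beta=1$.

**The nominal free space.** If the nominal position is $q$, the position under parameter $\theta$ is
$$o+\operatorname{diag}(1+\theta_1,1+\theta_2)(q-o).$$
Let $Q$ be the set of $q$ for which all these points lie in $\Omega$. By convexity it suffices to check the four extreme parameters, so $Q$ is open and convex. It lies in $\Omega$ and contains the segment $[o,a)$. Nominal edges are straight, so an extension from $q$ is kept exactly when $q+\xi\in Q$.

**(C1).** Let $\nu$ be an outer normal to $\Omega$ at $b$ with $\nu_2\ne0$. Since $o$ is interior, $\nu_1>0$. For $q\in Q$, the parameters $\theta=(\alpha,\pm\alpha)$ give
$$\langle\nu^\pm,a-q\rangle\ge0,\qquad\nu^\pm=\big((1+\alpha)\nu_1,\ (1\pm\alpha)\nu_2\big).$$
The vectors $\nu^\pm$ are linearly independent. Hence
$$\langle\nu^++\nu^-,a-q\rangle=|\langle\nu^+,a-q\rangle|+|\langle\nu^-,a-q\rangle|\ge c\|a-q\|.$$
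Take $e$ in the direction of $\nu^++\nu^-$.

**(C2) and (C4).** Since $Q$ is open and convex and $a\in\overline Q$, the part of $Q$ within $d/2$ of $a$ has area at least $cd^2$ for small $d$. From a node within $Md$ of $a$, reaching a point of this set takes a displacement of length at most $(M+1)d$. By (7), the probability is at least $cd$, with $c$ depending on $M$. From the root the displacements have length less than $4$, which gives (C4).

**(C3).** Let $\ell=a_1-o_1\in(0,2)$. Choose $R_0\le\ell/4$ so that the closed disc of radius $2R_0$ about $o$ lies in $Q$. Let $B$ be as in (C3), and let $\|q-a\|\le R/2$.

The disc $B$ lies in $Q$ and contains the concentric axis-parallel square of side $R$. Since $a_2=o_2$, the displacements from $q$ into this square form a product $I_1\times I_2$ of intervals of length $R$, with
$$I_1\subset[-\ell-2R,-\ell+2R]\subset[-3,-\ell/2],\qquad I_2\subset[-2R,2R].$$

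The event $\gamma(u_1)\le-1/2$ has fixed positive probability. Given such a $u_1$, the condition $\xi_1\in I_1$ holds on an interval of durations of length at least $R$ inside $[\ell/2,6]$.

Given such a $\tau$, the condition $\xi_2\in I_2$ asks that $\gamma(u_2)$ lie in an interval of length at least $R/6$ inside $[-4R/\ell,4R/\ell]\subset[-1,1]$. The density of $\gamma(u_2)$ there is at least $cR^{\beta-1}$. The total probability is therefore at least $cR\cdot R\cdot R^{\beta-1}=cR^{1+\beta}$. ∎

## B Proof of Lemma 6: The Grushin System Focuses

Put $\xi=\tau u$, so that (7) holds with $\beta=1$. Almost surely $\xi_1\ne0$, and we set $m=\xi_2/\xi_1$. Along an edge from $q$, the coordinate $p_1$ is monotone and
$$p_2=q_2+m(p_1^2-q_1^2).\tag{8}$$
The endpoint satisfies $p_1=q_1+\xi_1$ and $p_2=q_2+(q_1+p_1)\xi_2$. The map $\xi\mapsto p$ has Jacobian determinant $q_1+p_1$, and it is invertible where this is nonzero.

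**(C1).** Every $q\in Q$ has $|q_2|\le2(1-q_1)$. Thus $\|q-a\|\le3(1-q_1)$, and we take $e=(1,0)$.

**(C2).** In the coordinates $(p_1^2,p_2)$, the set $Q\cap\{p_1>0\}$ is a triangle, and edges are straight by (8). So every edge with both ends in this set is kept.

Let $(M+1)d\le1/2$ and $\|q-a\|\le Md$. The points $p\in Q$ within $d/2$ of $a$ have area at least $cd^2$, and they satisfy $1\le q_1+p_1\le2$. The corresponding values of $\xi$ thus have area at least $cd^2$ and norm at most $(M+1)d$. Now apply (7).

**(C3).** Write $p=(-1+t,s)$. An open unit disc whose closure contains the origin meets the double cone $\{|s|\le|t|/4\}$ in positive area, since some line through the interior of the cone and the origin is not tangent to the disc. By compactness of the set of centers, this area is at least $2\epsilon$ for an absolute $\epsilon\in(0,1]$. The part of the cone with $|t|<\epsilon$ has area $\epsilon^2/2$. After scaling,
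$$A=\{p\in B:\ |s|\le|t|/4,\ |t|\ge\epsilon R\}$$
has area at least $\epsilon R^2$.

Let $R\le1/8$ and $\|q-a\|\le\epsilon R/4$. For $p\in A$ we have $|t|\le2R$, and
$$\tfrac34|t|\le|q_1+p_1|\le3R,\qquad|p_2-q_2|\le\tfrac12|t|.$$
The corresponding $\xi$ satisfies $|\xi_2|\le2/3$ and $-5/2\le\xi_1\le-3/2$, so $|m|\le1/2$.

The edge is collision-free. Where $0\le p_1\le q_1$, equation (8) gives
$$|p_2|<(1-q_1^2)+(q_1^2-p_1^2)=1-p_1^2.$$
Where $-5/4\le p_1\le0$, we have $|p_1^2-q_1^2|\le1$, so $|p_2|\le1/32+1/2<1$.

By the Jacobian bound, these values of $\xi$ have area at least $\epsilon R^2/(3R)$. By (7), their probability is at least $cR$.

**(C4).** From $o$, take $|\xi_2|\le1/2$ and $\xi_1\in(2-d,2)$ with $d<1$. Then $|m|\le1/2$, and the edge $p_2=m(p_1^2-1)$ stays in $Q$ and ends within $2d$ of $a$. These values of $\xi$ occur together with $\tau>7$ with positive probability. ∎

## C Proof of Lemma 4: Extensions Rarely Stop in a Small Ball

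We may take $L>0$. Fix $u$ with $s=\|\hat f(x,u)\|>0$, which excludes only a null set of inputs. We claim that any nominal trajectory with input $u$ spends time at most
$$4(1+8L\tau_{\max})\,r/s$$
within $r$ of $x$ during $[0,\tau_{\max}]$. If $r\ge s/(4L)$, this bound exceeds $\tau_{\max}$ and there is nothing to prove.

Otherwise, split $[0,\tau_{\max}]$ into at most $1+8L\tau_{\max}$ windows of length at most $1/(8L)$. Within distance $s/(2L)$ of $x$, the velocity differs from $\hat f(x,u)$ by at most $s/2$. Once the trajectory comes within $r$ of $x$, it stays in this larger ball for the rest of the window, because
$$r+\frac{3s}2\cdot\frac1{8L}<\frac s{2L}.$$
During that time its velocity component in the direction of $\hat f(x,u)$ is at least $s/2$. So it spends time at most $4r/s$ within $r$ of $x$ in each window, which proves the claim.

Averaging over the uniform duration and input gives the bound $CI(x)r$. ∎
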